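# Dividing Mixed Manna Beyond Linear Chores: Competitive Equilibria with Few Chores and Few Kinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider markets with divisible goods and chores in which the chores outweigh the goods (*negative* instances). Garg, Hoefer, McGlaughlin, and Schmalhofer compute all competitive equilibria of such a market in polynomial time if the number of chores is constant, utilities for goods are separable piecewise-linear concave (SPLC), and utilities for chores are linear. They ask whether linearity can be dropped. We show that the answer depends on how many agents can reach a kink of their disutility at the same time.

For a constant number of chores with SPLC utilities, all equilibria can be computed in polynomial time if the first segment of every chore function is at least a constant fraction of the supply. Under the analogous condition, our main algorithm also handles non-separable utilities. It finds one exact equilibrium when disutility is a convex piecewise-linear function of the whole bundle of chores, and goods interact within common blocks of constant size. Without a bound on the kinks, the problem is PPAD-hard even for a single chore for which all agents have the same two-segment function.

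## 1 Introduction

Competitive equilibrium (CE) is a standard rule for dividing items among agents. With equal budgets it yields allocations that are envy-free and efficient. Bogomolnaia et al. [3] extended the rule to *mixed manna*, where some items are goods and others are chores that must be assigned. An instance is *negative* if no allocation gives all agents non-negative utility. Budgets are then negative, so every agent must earn money from chores.

Garg, Hoefer, McGlaughlin, and Schmalhofer [12] discovered that this obligation helps computation. Markets of goods with SPLC utilities are PPAD-hard [8,19]. Yet in a negative instance with SPLC goods and constantly many *linear* chores, all CE can be found in polynomial time [12, Theorem 2]. The case of SPLC chores is posed there as an open problem.

Their hypotheses exclude fatigue, where a chore becomes more painful as one does more of it. They also exclude any interaction between two items, such as complementary goods. This leads to our question: *How much non-linearity and non-separability can a negative market with few chores tolerate?*

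### 1.1 Contribution and Outline

Let $L$ be the input size, $n$ the number of agents, and $d$ the number of chores. All results concern negative instances. The model is given in Sect. 2.

In Sect. 3 we allow SPLC utilities for all items and compute all CE in time $L^{O(\min\{d,t\}+\kappa)}$ (Theorem 1). Here $\kappa$ bounds the number of agents who can simultaneously exhaust the first segment of a chore. The number $t$ counts the agents' vectors of initial slopes for chores, up to scaling. Linear chores have $\kappa=0$, which recovers the main theorem of [12]. If all first segments have length at least $\delta$, then $\kappa\le d/\delta$, so *every* agent may have non-linear disutility. The theorem also covers arbitrarily many linear chores when $t$ is constant.

Our main result, in Sect. 4, allows non-separable utilities (Theorem 2). Disutility may be any non-decreasing convex piecewise-linear function that vanishes only on the empty bundle. The goods are partitioned into blocks of constant size, with piecewise-linear concave utilities on each block. We prove that a CE exists. We compute one exactly in polynomial time if $d$ is constant and disutilities have constant returns to scale on bundles up to some constant size. The numbers of agents and goods are arbitrary. Here the linear programming approach of [12] no longer applies. Instead, we show that some CE is described by constantly many real parameters.

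Sect. 5 answers the open problem of [12] in its unrestricted form: it is PPAD-hard already for one chore (Theorem 3). This holds even if the two slopes of the chore have any fixed ratio above 1 and the first segment has length at least $n^{-\varepsilon}$, for any fixed $\varepsilon>0$.

### 1.2 Further Related Work

Devanur and Kannan [11] used cell decomposition for markets with few goods or few agents. The technique was later applied to matching markets [1], chores [5], and mixed manna [12,13]. Section 3 builds directly on the sorting of segments in [11,12].

With an unbounded number of chores, SPLC markets are PPAD-hard [6]. Even linear markets of chores are CLS-complete [14,15], although approximate equilibria can be found efficiently [4]. Some restriction on the chores is therefore needed for exact polynomial-time algorithms, unless CLS is tractable.

Section 4 uses several classical tools: Negishi's fixed point in welfare weights [16], lexicographic perturbation [9], arrangements defined by edge directions [17], and real algebraic geometry [2]. Section 5 reduces from the threshold games of Papadimitriou and Peng [18], which were used for matching markets in [7].

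## 2 Preliminaries

### 2.1 Markets with Mixed Manna

There is a set $N$ of $n$ agents and a set $M=M^+\cup M^-$ of goods and chores, each in unit supply. We write $d=|M^-|\ge 1$. An allocation is *feasible* if it assigns every item completely. The instance is *negative* if every feasible allocation gives some agent negative utility. This agrees with the definition in [3,12]. Every agent $i$ has a budget $e_i<0$, and all input numbers are rational.

**SPLC Utilities.** Here $u_i(x_i)=\sum_j f_{ij}(x_{ij})$ with $f_{ij}(0)=0$. The function $f_{ij}$ has slopes $u_{ij1}>u_{ij2}>\cdots$ on segments of positive lengths $l_{ij1},l_{ij2},\dots$, and the last length is infinite. All slopes for chores are negative. For each good, there is an agent whose slopes for it are all positive. Other agents may dislike it. This includes the model of [12].

**Block-Separable Utilities.** Here $M^+$ is partitioned into blocks $M_1,\dots,M_h$, common to all agents, and $M_0=M^-$. The utility for goods $x$ and chores $y$ is
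$$u_i(x,y)=f_i(x)-c_i(y),\qquad f_i(x)=\sum_{g=1}^h f_{ig}(x_{M_g}),\qquad c_i=-f_{i0}.$$
Each $f_{ig}:\mathbb R_+^{M_g}\to\mathbb R$ is the minimum of explicitly listed affine functions and satisfies $f_{ig}(0)=0$. Each $c_i$ is non-decreasing and is positive on non-zero bundles. For each good, some agent's utility is non-decreasing in it. The instance is *$b$-separable* if all blocks, including $M_0$, have at most $b$ items.

### 2.2 Equilibria and Optimal Bundles

**Definition 1.** *A feasible allocation $x$ and prices $p\in\mathbb R^M$ form a* competitive equilibrium *if, for every agent $i$, we have $p\cdot x_i=e_i$ and $x_i$ maximizes $u_i$ over $\{z\ge0: p\cdot z\le e_i\}$.*

A vector $\lambda\in\mathbb R^N_{>0}$ is a vector of *multipliers* for $(x,p)$ if each $x_i$ maximizes $\lambda_iu_i(z)-p\cdot z$ over $z\ge0$. For feasible $x$, concavity makes this equivalent to maximizing over $[0,2]^M$.

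**Proposition 1.** *Let $x$ be feasible with $p\cdot x_i=e_i$ for all $i$. If $(x,p)$ has multipliers, then it is a CE. Conversely, with SPLC utilities every CE has multipliers, positive prices for goods, and negative prices for chores.*

*Proof.* Given multipliers, $p\cdot z\le e_i$ implies $\lambda_i(u_i(z)-u_i(x_i))\le p\cdot z-e_i\le0$.

Now consider a CE with SPLC utilities. Each good has positive price, since otherwise an agent with positive slopes would take more of it. LP duality gives $\alpha_i\ge0$ such that $x_i$ maximizes $u_i(z)-\alpha_i\,p\cdot z$. If $\alpha_i=0$, then $x_i$ contains no chores and $p\cdot x_i\ge0>e_i$, a contradiction. So we may take $\lambda_i=1/\alpha_i$. It follows that nobody would take a chore with non-negative price. □

For SPLC utilities, call $\lambda_iu_{ijk}$ the *bid* of segment $(i,j,k)$. The multiplier condition then reads:
$$\text{segments with bid above }p_j\text{ are full, and segments with bid below }p_j\text{ are empty.}\tag{1}$$
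An infinite segment is never full.

### 2.3 Cells and Polynomial Systems

We use two standard facts. Both time bounds omit a factor polynomial in the bit size.

First, $S\ge1$ affine functions on $\mathbb R^D$ have at most $(2S+1)^D$ realizable sign vectors. The corresponding sets are called *cells*. They can be listed, each with a rational sample point, in time $(S+1)^{O(D)}$.

Second, consider $S$ polynomial equations and strict or weak inequalities in $D$ variables, of degree at most $\Delta\ge2$. One can decide solvability and find a solution in time $(S\Delta)^{O(D)}$ [2]. The solution is exact: its coordinates are given as rational functions of one real algebraic number.

## 3 SPLC Chores with Few Kinks

For a chore $j$, let $\kappa_j$ be the largest number of agents whose lengths $l_{ij1}$ sum to at most 1. Define
$$\kappa=\min\Big\{n,\sum_{j\in M^-}\kappa_j\Big\}.$$
Two agents have the same *type* if their vectors $(u_{ij1})_{j\in M^-}$ are proportional. Let $t$ be the number of types.

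**Theorem 1.** *In a negative instance with SPLC utilities, all CE can be computed in time $L^{O(\min\{d,t\}+\kappa)}$. The output is a list of rational linear systems, in prices, multipliers, and payments, whose solutions give exactly the CE.*

*Proof.* **Locating the Multipliers.** Take a CE $(x,p)$ with multipliers $\lambda$. Let $K$ be the set of agents with $x_{ij}\ge l_{ij1}$ for some chore $j$. Feasibility gives $|K|\le\kappa$.

Let $i\notin K$. None of her first segments for chores is full, so (1) gives $\lambda_i\ge p_j/u_{ij1}$ for every chore $j$. Her budget is negative, so she does some chore, and for that chore equality holds. Hence
$$\lambda_i=\max_{j\in M^-}p_j/u_{ij1}\qquad(i\notin K).\tag{2}$$

Enumerate all sets $K$ of size at most $\kappa$. If $t\le d$, note that (2) fixes the ratios between multipliers of agents of the same type outside $K$. Thus $\lambda$ lies in a known subspace of dimension at most $t+\kappa$.

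If $d<t$, enumerate the cells in $\mathbb R^d$ of the functions $p_j/u_{ij1}-p_{j'}/u_{ij'1}$. Each cell determines a maximizer in (2) for every agent, and hence a subspace of dimension at most $d+\kappa$.

In both cases we obtain $L^{O(\min\{d,t\}+\kappa)}$ subspaces of dimension at most $\min\{d,t\}+\kappa$. Together they contain the multipliers of all CE.

**Finding Forced and Flexible Segments.** In each subspace, enumerate the cells of the functions $\lambda_i$ and $\lambda_iu_{ijk}-\lambda_{i'}u_{i'jk'}$. Keep those with $\lambda>0$. A cell sorts the segments of each item $j$ into classes of equal bid, in decreasing order.

Let $F_j$ be the union of the longest initial sequence of classes with total length at most 1. Let $C_j$ be the next class, which exists because some segments are infinite. Put $E_j=C_j$ if $F_j$ has length below 1, and $E_j=\emptyset$ otherwise.

Consider a CE with multipliers in this cell. The segments of $F_j\cup C_j$ cannot all be full, so the bid of $C_j$ is at most $p_j$. If some segment outside $F_j$ is non-empty, this bid must equal $p_j$. Then $F_j$ is full, all classes after $C_j$ are empty, and $F_j$ has length below 1. Otherwise $F_j$ holds the whole unit, so it has length 1 and is full.

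**Prices and Allocation.** For a segment $s$ of item $j$, let $m_s$ be $|p_j|$ times the amount allocated on $s$. By the above, the CE satisfies the following system:

- $\lambda>0$, and $p_j$ is positive for goods and negative for chores.
- Every $s\in F_j$ has bid at least $p_j$, and $m_s=l_s|p_j|$.
- Every $s\in E_j$ has bid equal to $p_j$, and $0\le m_s\le l_s|p_j|$. The upper bound is omitted if $l_s=\infty$.
- Every other segment $s$ of $j$ has bid at most $p_j$, and $m_s=0$.
- The values $m_s$ for item $j$ sum to $|p_j|$.
- For agent $i$, the sum of her $m_s$ for goods minus the sum for chores is $e_i$.

The system is linear because the signs of the prices are fixed. Conversely, any solution gives amounts $m_s/|p_j|$ that satisfy (1), clear the market, and meet all budgets. By Proposition 1, they form a CE. We output the feasible systems, of which there are $L^{O(\min\{d,t\}+\kappa)}$. □

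**Corollary 1.** *Fix $d$ and $\delta>0$. In negative SPLC instances with $d$ chores, all CE can be computed in polynomial time if all but constantly many agents have $l_{ij1}\ge\delta$ for every chore $j$.*

## 4 Non-separable Goods and Chores

Let $\delta_i$ be the largest $\delta\in(0,2]$ such that
$$c_i(\alpha y)=\alpha c_i(y)\qquad\text{whenever }\alpha\in[0,1],\ y\ge0,\ \|y\|_1\le\delta.$$
It exists because, near the origin, only affine pieces that vanish at the origin are active. Let $\bar\kappa$ be the largest size of a set $K\subseteq N$ with $\sum_{i\in K}\delta_i\le d$. If all $\delta_i\ge\delta$, then $\bar\kappa\le d/\delta$. For homogeneous disutilities, such as $\max_j a_{ij}y_j$, we have $\bar\kappa\le d/2$.

**Theorem 2.** *Every negative $b$-separable instance has a CE. One can be computed exactly, with algebraic coordinates, in time $L^{O(b^2(d+\bar\kappa))}$. In particular, the time is polynomial if $b$ is constant and all $\delta_i$ are bounded below by a positive constant.*

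Even when the multipliers are known, neither prices nor allocations need be unique. The budget equations multiply these unknowns, and there can be many of both. We remove the freedom in prices by a continuous selection rule. We remove almost all freedom in allocations by a perturbation.

Throughout this section, $x_i$ and $y_i$ are the goods and chores of agent $i$. Prices are written $p=(q,-r)$, so $r$ is the vector of wages for chores.

### 4.1 Menus, Prices, and Ties

For an agent $i$ and a block $g\ge0$, the *menu* $S_{ig}$ is the set of vertices $s=(z_s,v_s)$ of
$$\{(z,v): z\in[0,2]^{M_g},\ v\le f_{ig}(z)\}.$$
We regard the menus as disjoint and call their elements *columns*. All columns can be listed in time $L^{O(b)}$. Every corner of the cube gives a column. The column of $S_{i0}$ with the empty bundle is denoted $0_i$.

A *lottery* $\xi$ is a probability distribution on each menu, and its means define the bundles $(x_i,y_i)$. For $\lambda_i>0$, the function $\lambda_if_{ig}(z)-p\cdot z$ attains its maximum over the cube at a column. By concavity, any mean of maximizing columns is again a maximizer.

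Write the lottery and supply equations for all blocks as $\hat A\xi=\mathbf 1$, that is,
$$\sum_{s\in S_{ig}}\xi_s=1\quad\text{for all }i,g,\qquad \sum_i\sum_{s\in S_{ig}}\xi_sz_s=\mathbf 1\quad\text{for all }g.$$
Let $A$ be the part of $\hat A$ that belongs to the goods, and let $P=\{\xi\ge0:A\xi=\mathbf1\}$.

**Selecting Prices.** The columns at the corners show that $A$ has full row rank. Some point of $P$ is positive on all these columns, since the equal split lies in the interior of each cube. Therefore the system
$$A\xi=\mathbf1+(\epsilon,\epsilon^2,\dots),\qquad\xi\ge0\tag{3}$$
is feasible for small $\epsilon>0$.

For each basis of $A$, each basic variable is a non-zero polynomial in $\epsilon$. Standard root bounds give a rational $\epsilon_0>0$ of bit size $L^{O(b)}$ such that none of these polynomials has a root in $(0,\epsilon_0]$. Fix $\epsilon=\epsilon_0$. Then (3) is feasible, bounded, and non-degenerate, and all its feasible bases are feasible for $P$.

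Given weights $w$ on the columns, maximize $w\cdot\xi$ subject to (3). The term *optimal basis* always refers to this LP. By non-degeneracy the dual optimum is unique, and it equals $w_BA_B^{-1}$ for every optimal basis $B$. Let $q(w)$ be its part on the supply rows.

**Lemma 1.** *The map $q$ is continuous and positively homogeneous. In each menu of goods, the maximizers of $w_s-q(w)\cdot z_s$ are the columns with reduced cost zero in an optimal basis. Every maximizer of $w\cdot\xi$ over $P$ is supported on these columns.*

*Proof.* Each feasible basis is optimal on a closed cone of weights, and $q$ is linear on that cone. These finitely many cones cover the space, which proves the first claim.

The reduced cost of $s$ is $w_s-q(w)\cdot z_s$ minus the dual variable of its menu. All reduced costs are non-positive, and each menu contains a basic column. This proves the second claim.

An optimal basis is also feasible for $P$, so its dual solution is optimal for the LP over $P$. Complementary slackness gives the last claim. □

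**Breaking Ties.** Let $V$ have one row per agent $i$, with entry $v_s$ on her columns and zero elsewhere. Stack $\hat A$ and $V$ and clear denominators. Let $H\ge1$ be an integer bound on the absolute values of all subdeterminants. Number the columns and give the $k$-th column the value $\eta_s=(H+1)^k$. These numbers have bit size $L^{O(b)}$.

For $\lambda\in\mathbb R^N$ and $\sigma\ge0$, give each column $s$ of agent $i$ the weight
$$w_s(\lambda,\sigma)=\lambda_iv_s+\sigma\eta_s.$$
Let $T(\lambda,r,\sigma)$ be the set of columns, in all blocks, that maximize $w_s-p\cdot z_s$ in their menus at the prices $p=(q(w),-r)$. This set is unchanged when $(\lambda,r,\sigma)$ is scaled by a positive factor.

**Lemma 2.** *For every $\lambda$ and $r$, the set $T=T(\lambda,r,1)$ satisfies $\dim\ker\hat A_T\le n$.*

*Proof.* Suppose not. Since $V$ has $n$ rows, some non-zero $\zeta$ supported on $T$ satisfies $\hat A\zeta=0$ and $V\zeta=0$. By Cramer's rule, we may take $\zeta$ integral with entries of absolute value at most $H$.

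On $T$, the quantity $w_s-p\cdot z_s$ is constant within each menu. So $w_T$ lies in the row space of $\hat A_T$, and $w\cdot\zeta=0$. Together with $V\zeta=0$, this gives $\eta\cdot\zeta=0$. But the last non-zero term of this sum exceeds all earlier terms combined in absolute value, a contradiction. □

Lemma 2 leaves $n$ degrees of freedom for ties. We will see that all but $\bar\kappa$ agents are indifferent between $0_i$ and some non-empty bundle of chores. This uses up nearly all of them.

### 4.2 Existence of a Structured Equilibrium

**Lemma 3.** *There is a CE given by a lottery $\xi$, multipliers $\lambda$, and prices $(q(w(\lambda,0)),-r)$, with two further properties.*

1. *Every agent has $y_i\ne0$.*
2. *There is a sequence $(\lambda^\nu,r^\nu,\sigma^\nu)\to(\lambda,r,0)$ with $\sigma^\nu>0$ and $\operatorname{supp}\xi\subseteq T(\lambda^\nu,r^\nu,\sigma^\nu)$ for all $\nu$.*

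*Proof.* Let $R=\{r\in\mathbb R^d:\sum_jr_j=1,\ r\ge-\mathbf1\}$ and $\beta_i=e_i/\sum_{i'}e_{i'}>0$. Choose $0<\lambda^-<\lambda^+$ such that, for every agent $i$:

- $\lambda^+c_i(z_s)>r\cdot z_s$ for all $r\in R$ and $s\in S_{i0}\setminus\{0_i\}$;
- $\lambda^-c_i(2\cdot\mathbf1)<1$, and $\lambda^-f_i(x)\le1$ for all $x\in[0,1]^{M^+}$.

A *state* consists of a lottery on goods in $P$, an arbitrary lottery on the menus of chores, a vector $\lambda\in[\lambda^-,\lambda^+]^N$, and $r\in R$. Given a state and $\sigma\ge0$, put
$$w=w(\lambda,\sigma),\quad q=q(w),\quad \tau=\max\{0,1-q\cdot\mathbf1\},\quad D_i=r\cdot y_i-q\cdot x_i-\beta_i\tau.$$
Map the state to the set of all states $(\xi',\lambda',r')$ such that:

- the lottery on goods maximizes $w\cdot\xi'$ over $P$;
- each lottery on chores is supported on maximizers of $w_s+r\cdot z_s$;
- each $\lambda_i'$ maximizes $\lambda'_iD_i$ over $[\lambda^-,\lambda^+]$;
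- $r'$ minimizes $r'\cdot\sum_iy_i$ over $R$.

Each part optimizes a linear function over a fixed polytope. By Lemma 1, the coefficients are continuous in the state and in $\sigma$. Kakutani's theorem therefore gives a fixed point for every $\sigma$.

Take a convergent sequence of fixed points with $\sigma^\nu\downarrow0$. Its limit $(\xi,\lambda,r)$ is a fixed point for $\sigma=0$. For large $\nu$, Lemma 1 gives
$$\operatorname{supp}\xi\subseteq\operatorname{supp}\xi^\nu\subseteq T(\lambda^\nu,r^\nu,\sigma^\nu).$$
It remains to show that the limit is a CE up to scaling.

At the limit, $x_i$ maximizes $\lambda_if_i(x)-q\cdot x$ and $y_i$ maximizes $r\cdot y-\lambda_ic_i(y)$ over the respective cubes. Both maxima are non-negative. Moreover $q\ge0$: if $q_j<0$, an agent whose utility is non-decreasing in $j$ would gain by raising $x_{ij}\le1$.

*All $D_i$ vanish.* If $D_i>0$, then $\lambda_i=\lambda^+$. This forces $y_i=0$ and hence $D_i\le0$, a contradiction.

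If $D_i<0$, then $\lambda_i=\lambda^-$. Comparing $y_i$ with $2\cdot\mathbf1$ gives $r\cdot y_i\ge2-\lambda^-c_i(2\cdot\mathbf1)>1$. On the other hand, $q\cdot x_i+\beta_i\tau\le1$. Indeed, for $\tau>0$ the left side is at most $q\cdot\mathbf1+\tau=1$, and for $\tau=0$ it is at most $\lambda^-f_i(x_i)\le1$. Thus $D_i>0$, again a contradiction.

*All chores are done in equal amounts.* Let $Y=\sum_iy_i$, and suppose $Y_j>Y_{j'}$. Since $r$ minimizes $r\cdot Y$ over $R$, we have $r_j=-1$. As $c_i$ is non-decreasing, nobody takes chore $j$. Then $Y_j=0$, a contradiction. So $Y=\alpha\mathbf1$ for some $\alpha$. Summing the equations $D_i=0$ gives
$$\alpha=q\cdot\mathbf1+\tau=\max\{1,q\cdot\mathbf1\}.$$

*The market clears.* Suppose $\tau=0$. Then $q\cdot x_i=r\cdot y_i$ for all $i$, so
$$\lambda_iu_i(x_i,y_i)=\big(\lambda_if_i(x_i)-q\cdot x_i\big)+\big(r\cdot y_i-\lambda_ic_i(y_i)\big)\ge0.$$
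The feasible allocation $(x_i,y_i/\alpha)_{i\in N}$ then gives everyone non-negative utility. This contradicts negativity. Hence $\tau>0$ and $\alpha=1$.

Finally, $r\cdot y_i=q\cdot x_i+\beta_i\tau>0$, so $y_i\ne0$. Scale $(\lambda,r)$ and all $(\lambda^\nu,r^\nu,\sigma^\nu)$ by $|\sum_ie_i|/\tau$. The prices $q$ scale by the same factor, and agent $i$ now spends exactly $e_i$. Proposition 1 completes the proof. □

### 4.3 Finding Configurations

Fix $K\subseteq N$. A pair $(\lambda,r)$ is *$K$-regular* if, for every $i\notin K$, the set $T(\lambda,r,1)$ contains $0_i$ and another column of $S_{i0}$. A *configuration* of such a pair is $(B,T)$, where $B$ is an optimal basis for $w(\lambda,1)$ and $T=T(\lambda,r,1)$.

**Lemma 4.** *In time $L^{O(b^2(d+|K|))}$ one can compute a list of configurations of $K$-regular pairs that contains a configuration of every $K$-regular pair.*

*Proof.* For $s\in S_{i0}\setminus\{0_i\}$, define the affine function
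$$\varphi_s(r)=\frac{r\cdot z_s+\eta_s-\eta_{0_i}}{c_i(z_s)}.$$
A pair is $K$-regular exactly if $\lambda_i=\max_s\varphi_s(r)$ for all $i\notin K$. In that case, $T\cap S_{i0}$ consists of $0_i$ and the maximizers. So the regular pairs are parametrized by $\theta=(r,(\lambda_i)_{i\in K})\in\mathbb R^{d+|K|}$.

Enumerate the cells of the functions $\varphi_s-\varphi_{s'}$, for $s,s'$ in the same menu. On each cell, the sets $T\cap S_{i0}$ for $i\notin K$ are constant, and $w=w(\lambda,1)$ is affine in $\theta$. Subdivide the cell by two families of affine functions:

- $(w_s+r\cdot z_s)-(w_{s'}+r\cdot z_{s'})$ for $s,s'\in S_{i0}$ and $i\in K$;
- $w\cdot\zeta$ for every circuit $\zeta$ of $A$, that is, every non-zero kernel vector of minimal support, up to scaling.

The first family determines $T\cap S_{i0}$ for $i\in K$. For any basis, the reduced cost of a non-basic column is $w\cdot\zeta$ for a suitably scaled circuit $\zeta$. Hence the second family determines the set of optimal bases and, by Lemma 1, the rest of $T$. It therefore suffices to compute one configuration at a sample point of each subcell.

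It remains to count circuits. Since $A$ is block diagonal, each circuit lies within one block. Suppose it has $k$ columns and meets $k'$ menus. Its entries sum to zero on each menu, so $k\ge2k'$. Its columns have rank $k-1\le k'+b$. Thus $k\le2b+2$. All circuits can therefore be listed in time $L^{O(b^2)}$, and the bound follows from Sect. 2.3. □

### 4.4 Finding Prices and an Allocation

*Proof of Theorem 2.* The algorithm considers the sets $K\subseteq N$ in order of increasing size. For each configuration $(B,T)$ from Lemma 4, it tries to solve the following system in $(\lambda,r,\xi)$. Here $q$ is the supply part of $w(\lambda,0)_BA_B^{-1}$, which is linear in $\lambda$, and $p=(q,-r)$.

- (S1) $\lambda>0$, and every column in $T$ maximizes $w_s(\lambda,0)-p\cdot z_s$ in its menu.
- (S2) $\xi\ge0$, $\operatorname{supp}\xi\subseteq T$, and $\hat A\xi=\mathbf1$.
- (S3) $q\cdot x_i-r\cdot y_i=e_i$ for all $i$.

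The algorithm stops at the first solution. By Proposition 1, every solution is a CE.

**Termination.** Take the CE of Lemma 3 and let $K=\{i:\xi_{0_i}=0\}$.

Every column $s\in S_{i0}\setminus\{0_i\}$ has $\|z_s\|_1\ge\delta_i$. Otherwise, for small $\alpha>0$, the points $(1\pm\alpha)z_s$ lie in the cube and $c_i$ is linear between them, so $s$ is not a vertex. Hence $\|y_i\|_1\ge\delta_i$ for $i\in K$. Since $\sum_i\|y_i\|_1=d$, we get $|K|\le\bar\kappa$.

For $i\notin K$, the support of $\xi$ contains $0_i$. It also contains another column of $S_{i0}$, since $y_i\ne0$. Thus all pairs $(\lambda^\nu/\sigma^\nu,r^\nu/\sigma^\nu)$ are $K$-regular. Some configuration $(B,T)$ in the list belongs to infinitely many of them, and $\operatorname{supp}\xi\subseteq T$.

Along this subsequence, $B$ is optimal for $w(\lambda^\nu,\sigma^\nu)$ and $T=T(\lambda^\nu,r^\nu,\sigma^\nu)$. By continuity, $B$ is optimal for $w(\lambda,0)$ and $T\subseteq T(\lambda,r,0)$. So the CE satisfies (S1)–(S3), and the algorithm stops at a set of size at most $\bar\kappa$.

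**Running Time.** Fix $K$ and a listed configuration. Split $T$ into its columns $T^+$ for goods and $T^-$ for chores. For $i\notin K$, choose $a(i)\in T\cap S_{i0}$ other than $0_i$. Let
$$T'=T^-\setminus\{0_i,a(i):i\notin K\},\qquad D=\dim\ker A_{T^+}.$$
The part of $\hat A$ for chores has $n+d$ rows. Lemma 2 therefore gives $D+|T^-|-(n+d)\le n$. Since $|T'|=|T^-|-2(n-|K|)$, we obtain
$$D+|T'|\le d+2|K|.\tag{4}$$

We keep the following variables: $r$, the $\lambda_i$ with $i\in K$, the $\xi_s$ with $s\in T'$, and $D$ coordinates on the affine space $\{\xi:A_{T^+}\xi=\mathbf1\}$. This space is non-empty because $B\subseteq T^+$. By (4), there are at most $2d+3|K|$ variables.

All other variables can be eliminated. For $i\notin K$, applying (S1) to $0_i$ and $a(i)$ gives $\lambda_i=r\cdot z_{a(i)}/c_i(z_{a(i)})$. In particular, $\lambda_i>0$ means $r\cdot z_{a(i)}>0$. Then (S3) gives
$$\xi_{a(i)}=\frac{q\cdot x_i-e_i-\sum_{s\in T'\cap S_{i0}}\xi_s\,r\cdot z_s}{r\cdot z_{a(i)}},$$
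and the lottery equation of $S_{i0}$ determines $\xi_{0_i}$.

Substitute these expressions and clear the positive denominators. This leaves $L^{O(b)}$ polynomial constraints of degree $O(n)$ in $O(d+|K|)$ variables, with coefficients of bit size $L^{O(b)}$. By Sect. 2.3, they can be solved in time $L^{O(b(d+|K|))}$. At most $(n+1)^{\bar\kappa}$ sets $K$ are considered, so Lemma 4 gives the stated total. □

## 5 A Single Chore with Many Kinks

We now show that the restriction on kinks cannot be removed from Theorems 1 and 2, unless PPAD is tractable.

**Theorem 3.** *Fix a rational $\rho>1$ and $\varepsilon>0$. Computing a CE of a negative SPLC instance is PPAD-hard, even under all of the following restrictions:*

- *there is one chore, and all budgets equal $-1$;*
- *every function $f_{ij}$ has at most two segments;*
- *all agents have the same function for the chore, with slopes $-1$ and $-\rho$ and a first segment of length $\ell\ge n^{-\varepsilon}$.*

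These instances have CE by Theorem 2, and hence rational CE of polynomial bit size by the linear systems of Theorem 1.

*Proof.* A *threshold game* is a directed graph $(U,E)$ without loops. A solution is a vector $z\in[0,1]^U$ such that, for every $v\in U$,
$$\sum_{(u,v)\in E}z_u>0.6\ \Rightarrow\ z_v\le0.1,\qquad\sum_{(u,v)\in E}z_u<0.4\ \Rightarrow\ z_v\ge0.9.$$
Finding a solution is PPAD-hard [10, Theorem 4.23]; see also [18].

**Construction.** Let $k=|U|$, $\gamma=1-1/\rho$, and $\omega=1/(4\rho k^2)$. Give each arc $a\in E$ the weight $w_a=\omega$. Add a vertex $o$ and, for each $v\in U$, an arc $(o,v)$ of weight $\omega(k-\deg v)/\rho>0$. Here $\deg v$ is the in-degree in $E$. The total weight is at most $\omega k^2$.

Choose an integer $n\ge\max\{20k^2/\gamma,(4\rho^2k)^{1/\varepsilon}\}$ that is polynomial in $k$. The agents are the vertices, including $o$, and $n-k-1$ further agents. Set
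$$\ell=\frac1n+\omega\Big(\frac k\rho+\frac\gamma2\Big)\ \ge\ \frac1{4\rho^2k}\ \ge\ n^{-\varepsilon}.$$
For each arc $a=(u,v)$, old or new, there is one good:

- agent $u$ has linear utility with slope $w_a$;
- agent $v$ has slope $2\rho w_a$ on a segment of length $1-1/n$, followed by slope $w_a/(2\rho)$;
- all other agents have linear utility with slope $-1$.

In any feasible allocation, the goods provide total utility at most $2\rho\omega k^2=1/2$. The chore provides at most $-1$. So the instance is negative.

**Equilibria.** Given a CE, compute multipliers from the linear conditions (1). Scale prices, multipliers, and budgets so that the chore has price $-1$. Let $Q$ be the total price of the goods. By market clearing, each budget is now $-(1-Q)/n$.

Every agent $i$ does an amount $y_i>0$ of the chore. So (1) gives
$$\lambda_i\in[1/\rho,1],\qquad y_i<\ell\Rightarrow\lambda_i=1,\qquad y_i>\ell\Rightarrow\lambda_i=1/\rho.\tag{5}$$

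Consider the good $a=(u,v)$, with price $q_a$. The segment of $u$ is infinite, so $q_a\ge\lambda_uw_a\ge w_a/\rho$. This exceeds the second bid of $v$ and the bids of all agents other than $u$ and $v$. Hence $u$ receives at least $1/n$, and $q_a=\lambda_uw_a\le w_a$. The first bid of $v$ is at least $2w_a$. So $v$ receives exactly $1-1/n$ and $u$ exactly $1/n$. Also, $Q\le\omega k^2$.

Let $I_i$ and $O_i$ be the total prices of the arcs entering and leaving $i$. The budget equation of agent $i$ is $y_i=(1-Q)/n+(1-1/n)I_i+O_i/n$. Therefore
$$\Big|y_i-\frac1n-I_i\Big|\le\frac{2Q}n\le\frac{\omega\gamma}{10}.\tag{6}$$
Since $I_o=0$, we have $y_o<\ell$ and $\lambda_o=1$.

For $v\in U$, define $z_v=(\lambda_v-1/\rho)/\gamma\in[0,1]$. Then $I_v=\omega\big(k/\rho+\gamma\sum_{(u,v)\in E}z_u\big)$, and (6) becomes
$$\Big|\frac{y_v-\ell}{\omega\gamma}-\Big(\sum_{(u,v)\in E}z_u-\frac12\Big)\Big|\le\frac1{10}.$$
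If the sum exceeds $0.6$, then $y_v>\ell$, and (5) gives $z_v=0$. If it is below $0.4$, then $y_v<\ell$ and $z_v=1$. Thus $z$ solves the threshold game. □

**Remark:** The construction has $\kappa\le1/\ell=O(k)$. An algorithm for one chore with running time $2^{o(\kappa)}\operatorname{poly}(L)$ would therefore solve threshold games on $k$ vertices in time $2^{o(k)}$. We leave open whether one CE of a negative SPLC instance can be found in time $F(d,\kappa)\operatorname{poly}(L)$ for some function $F$.
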